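# Ellipsoid fitting for mixtures with limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold for fitting an ellipsoid through $n\sim\alpha d^2$ independent points, and the optimal condition number of a fit, are known for mixtures of standardized subgaussian product laws with averaged fourth moment $\kappa>1$. We determine how much independence these results need within the components. Both hold under ten-wise independence, and both can fail under nine-wise independence.

More precisely, consider the number of points that must be deleted, below the threshold, before the rest can be fitted. Its worst-case order is $d^2$ under four- or five-wise independence, $d$ under six- or seven-wise independence, and $1$ under eight- or nine-wise independence. From order ten on, it is zero with high probability. One family of mixtures, built from BCH codes, attains all three orders. If a law is only required to share its polynomial moments with such a mixture, then degree twelve suffices and degree eleven does not.

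**Contents.** 1 Setting and notation · 2 Limited independence and the universal threshold · 3 Dependent laws that attain the bounds · 4 Related literature · 5 Proof strategy · 6 Proof of the moment estimates · 7 The Gaussian comparison · 8 From the comparison to exact fits · 9 Proofs for the examples · A Provenance and scope

## 1 Setting and notation

Theorems 2.2 and 3.1 are the principal results. The first extends the condition-number theorem of [1, Theorem 3.6] to mixtures with ten-wise independent components, and bounds the damage at lower orders. The second shows that each of these bounds is attained. Sections 2 and 3 contain the statements, and Sections 6–9 the proofs.

The sample $X=(x_1,\dots,x_n)$ consists of independent points of $\mathbb R^d$ with law $P_d$, and $n/d^2\to\alpha\in(0,\infty)$. The space $\mathbb S_d$ of symmetric matrices carries the Frobenius inner product. "With high probability" means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ may depend on the fixed parameters, but not on $d$.

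### 1.1 Fits and deletion numbers

A *fit* is a matrix $S\succeq0$ with $x_i^{\mathsf T}Sx_i=1$ for every $i$. A *$C$-fit* is a positive definite fit with $\lambda_{\max}(S)\le C\lambda_{\min}(S)$. The *optimal condition number* $\mathcal C(X)$ is the infimum of those $C$ for which a $C$-fit exists.

**Definition 1.1** (Deletion numbers). Let $D_C(X)$ be the least number of points whose deletion leaves a sample with a $C$-fit. Define $D_\infty(X)$ in the same way for arbitrary fits. Thus $D_\infty\le D_C$.

### 1.2 The condition-number curve

Let $\nu$ be the semicircle law on $[-\sqrt2,\sqrt2]$. For $C>1$ and $\kappa>1$, put
$$\alpha(C,\kappa)=\sup_q\Big\{2\int zq(z)\,d\nu-\int q^2\,d\nu-\frac{\kappa-3}2\Big(\int q\,d\nu\Big)^2\Big\},$$
where $q$ ranges over the Borel functions with $t\le q\le Ct$ for some $t\ge0$. By [1, Theorem 3.3 and Section 10.5], the map $C\mapsto\alpha(C,\kappa)$ is a continuous increasing bijection from $(1,\infty)$ onto $(0,\alpha_\star(\kappa))$. Here $\alpha_\star(\kappa)<1/2$ is the fitting threshold of Koehler and Sohn [8]. The inverse map is denoted $C_\star(\cdot,\kappa)$.

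## 2 Limited independence and the universal threshold

**Definition 2.1** (Admissibility of order $k$). Fix $\kappa>1$ and $K>0$. An *admissible mixture* is a law
$$Q_d=\int\bigotimes_{j=1}^d\mu_{a,j}\,w(da)$$
with the following properties. Each $\mu_{a,j}$ has mean zero, variance one, and $\int e^{z^2/K^2}\,d\mu_{a,j}\le2$. Each coordinate has fourth moment $\kappa$ under $Q_d$. The mixing probability $w$ is arbitrary, and everything except $\kappa$ and $K$ may depend on $d$.

The family $(P_d)$ is *$k$-admissible* if, for all large $d$, there is an admissible mixture $Q_d$ such that any $k$ coordinates have the same joint law under $P_d$ and $Q_d$.

In particular, a mixture is $k$-admissible if its components satisfy these moment conditions and have $k$-wise independent coordinates.

**Theorem 2.2** (Fitting under limited independence). *Let $(P_d)$ be $k$-admissible, and fix $C>1$.*

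*(i) Below the curve. If $\alpha<\alpha(C,\kappa)$, then*

- *$D_C(X)=O_{\mathbb P}(d)$ if $k\ge6$;*
- *$D_C(X)=O_{\mathbb P}(1)$ if $k\ge8$;*
- *$D_C(X)=0$ with high probability if $k\ge10$.*

*(ii) Above the curve. If $\alpha>\alpha(C,\kappa)$ and $k\ge6$, then $D_C(X)/d\to\infty$ in probability.*

*(iii) Above the threshold. If $\alpha>\alpha_\star(\kappa)$ and $k\ge8$, then with high probability there is no fit.*

Applying (i) and (ii) on the two sides of $C_\star(\alpha,\kappa)$, and (iii) above the threshold, gives the following.

**Corollary 2.3** (Order ten suffices). *Let $(P_d)$ be $10$-admissible. If $\alpha<\alpha_\star(\kappa)$, a positive definite fit exists with high probability, and $\mathcal C(X)\to C_\star(\alpha,\kappa)$ in probability. If $\alpha>\alpha_\star(\kappa)$, then with high probability there is no fit.*

Since $w$ is arbitrary, the corollary applies with $\kappa=11/6$ to the continuous latent law of [1, Section 6]. That law is singular to every countable product mixture, and [1] leaves its fitting behavior undecided.

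**Theorem 2.4** (Moment hypotheses). *The conclusions of Theorem 2.2 also hold in the following two cases.*

*(a) With $k=10$, if $P_d$ has the same moments of total degree at most twelve as an admissible mixture.*

*(b) With $\kappa=3$, if $x=R\theta$, where $R\sim\chi_d$ is independent of $\theta$, and $\theta$ is a unit vector whose moments of degree at most $k$ are those of the uniform law (a weighted spherical $k$-design).*

## 3 Dependent laws that attain the bounds

**Theorem 3.1** (Lower bounds). *Fix $\kappa>1$, $\alpha>0$, and $k\in\{5,7,9\}$. There is a $k$-admissible family with fourth moment $\kappa$, each member a mixture of three laws with uniformly bounded, $k$-wise independent coordinates, such that for some $c>0$:*

- *if $k=5$, then $D_\infty(X)\ge cd^2$ with high probability;*
- *if $k=7$, then $D_\infty(X)\ge cd$ with high probability;*
- *if $k=9$, then $\mathbb P\{\text{there is no fit}\}\ge c$ for all large $d$.*

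Thus ten cannot be lowered in Corollary 2.3, for any $\kappa>1$ and any $\alpha<\alpha_\star(\kappa)$. For $\alpha<\alpha(C,\kappa)$, the two theorems give the following orders in probability.

| Order of independence | 4, 5 | 6, 7 | 8, 9 | at least 10 |
|---|---|---|---|---|
| Worst-case deletion number | $d^2$ | $d$ | $1$ | $0$ |

The order six in Theorem 2.2(ii) is also optimal. Although $\alpha_\star(\kappa)<1/2$ for every $\kappa$, five-wise independent mixtures can be fitted at arbitrarily high density.

**Theorem 3.2** (Fits above the threshold). *For every $\alpha>0$ and $C>1$ there are $\kappa>1$ and a $5$-admissible family with fourth moment $\kappa$, in the dimensions $d=4^s$, that has a $C$-fit with high probability.*

**Proposition 3.3** (Degree eleven does not suffice). *There are rotation-invariant laws $P_d$ with the moments of $N(0,I_d)$ through degree eleven such that, for every $\alpha>0$, $\liminf_d\mathbb P\{\text{there is no fit}\}>0$.*

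*Remark 3.4.* Theorem 3.1 uses more than one component. For a single $k$-wise independent law, order ten suffices by Corollary 2.3, and order five does not (Section 9.1). The optimal order for that smaller class is not determined here. The order eight in Theorem 2.2(iii) is not claimed to be optimal either.

## 4 Related literature

### 4.1 Thresholds and universality

Saunderson, Parrilo and Willsky [14] conjectured the Gaussian threshold $d^2/4$, and Bandeira and Maillard [4] proved it for approximate fits. The exact transition is due to Misiakiewicz and Wen [12], de la Cerda, Potechin, Tulsiani and Xu [5], and Koehler and Sohn [8]. The last paper treats independent subgaussian coordinates with any fourth moment $\kappa>1$.

The closest antecedent is [1]. It computes $\alpha(C,\kappa)$ and proves Corollary 2.3 for finite and countable mixtures of fully independent components, and for laws within total variation $o(d^{-2})$ of them. In both [1] and [8], exact fits come from an interpolation theorem whose proof uses full independence.

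For approximate fits, [8, Theorem 1.7] allows dependence under variance tensorization. The regularity hypotheses of the underlying comparison [8, Theorem 2.9] involve only moments through degree eight. That comparison therefore already applies at order eight, but it yields no exact fit. On the negative side, [8, Remark 1.8] gives a law with Gaussian fourth moments and an atom at the origin. Proposition 3.3 pushes that obstruction to the highest possible degree.

### 4.2 Quadratic measurements with limited randomness

Gross, Krahmer and Kueng [7] and Kueng, Rauhut and Terstiege [9] use designs in place of Gaussian vectors for phase retrieval and low-rank recovery. They bound the order of the sample size and do not locate a sharp transition. Sharp transitions for recovery from quadratic measurements are studied by Abbasi, Salehi and Hassibi [2]. We know of no earlier exact ellipsoid fitting threshold under a bounded order of independence.

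## 5 Proof strategy

The cost of imposing one more fitting equation depends on two functions of the new point. Its *residual* is a quadratic polynomial, and its *leverage* is a quartic one. The variance of the leverage involves degree eight. A direct sixth-moment bound, strong enough for a union bound over the points, would involve degree twenty-four. Section 6 lowers these degrees by using the fact that the points have norm close to $\sqrt d$.

Section 7 compares a barrier-regularized least-squares problem with its Gaussian version. At order six, rare large residuals obstruct the comparison. We suppress them with a convex penalty on the population moments of the residual, and then show that the penalty does not change the limiting value.

Section 8 deforms the squared loss into the absolute loss. The resulting minimizer fits exactly every point of small residual and non-negligible leverage, which leaves $O(d)$ points at order six and $O(1)$ at order eight. At order ten, a martingale argument shows that every feature is far from the span of all the others. A small correction then fits the last points.

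## 6 Proof of the moment estimates

### 6.1 The working hypothesis

Put $\Sigma(A)=2\|A\|_F^2+(\kappa-3)\sum_jA_{jj}^2$, which is comparable to $\|A\|_F^2$ since $\kappa>1$. Conditioning on the label and using the Hanson–Wright inequality gives, for each fixed $p$,
$$\mathbb E_{Q_d}(x^{\mathsf T}Ax-\operatorname{tr}A)^2=\Sigma(A),\qquad \|x^{\mathsf T}Ax-\operatorname{tr}A\|_{L^p(Q_d)}\lesssim\|A\|_F.\tag{1}$$

For $k\in\{6,8,10\}$, we prove Theorem 2.2 under the following hypothesis.

**$(\mathrm H_k)$** The laws $P_d$ and $Q_d$ have the same moments through degree $k$. Moreover, there is a random orthogonal matrix $U$, independent of $x\sim P_d$ and diagonal unless $\kappa=3$, such that
$$\mathbb E\big((Ux)^{\mathsf T}A(Ux)-\operatorname{tr}A\big)^6\lesssim\|A\|_F^6\qquad(A\in\mathbb S_d).\tag{2}$$

For a $k$-admissible law, let $U$ have independent uniform signs on its diagonal. Averaging over $U$ leaves a polynomial of degree six in $x_1^2,\dots,x_d^2$. Each monomial involves at most six coordinates, so (2) follows from (1). In Theorem 2.4(a), take $U=I$. In Theorem 2.4(b), take $U$ Haar distributed, so that $Ux$ is Gaussian. The hypothesis therefore covers both theorems.

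Write
$$u=x/\sqrt d,\qquad \phi=(uu^{\mathsf T}-I/d)\,\mathbf 1\{\|u\|^2\le2\}.$$
Then $\|\phi\|_F\le3$ and $|\langle\phi,A\rangle|\le3\|A\|_{\rm op}$. Taking $A=I$ in (2) gives $\mathbb E(\|u\|^2-1)^6\lesssim d^{-3}$. Hence
$$\max_{i\le n}\big|\|u_i\|^2-1\big|\to0\quad\text{in probability},\tag{3}$$
and with high probability no sample point is truncated. The same bound gives $\mathbb E[\|u\|^4;\|u\|^2>2]\lesssim d^{-3}$, and consequently
$$|\mathbb E\langle\phi,A\rangle|\lesssim d^{-3}\|A\|_F,\qquad 0\le d^{-2}\Sigma(A)-\mathbb E\langle\phi,A\rangle^2\lesssim d^{-3}\|A\|_F^2.\tag{4}$$

### 6.2 Residuals and leverages

Define the seminorms $N_p(A)=\big(d^{p-1}\mathbb E|\langle\phi,A\rangle|^p\big)^{1/p}$.

**Lemma 6.1.** *Under $(\mathrm H_6)$, $N_4(A)\lesssim\|A\|_F$. Under $(\mathrm H_{10})$, $N_6(A)\lesssim\|A\|_F$.*

*Proof.* When $\|u\|^2\le2$, we have $|u^{\mathsf T}Au|\le\sqrt2\|Au\|$. Thus, for even $p$,
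$$\langle\phi,A\rangle^p\le\big(u^{\mathsf T}Au-\operatorname{tr}A/d\big)^{p-2}\big(4\|Au\|^2+2\|A\|_F^2/d\big).$$
The right side is a polynomial of degree $2p-2$, so its expectation may be computed under $Q_d$. Cauchy–Schwarz and (1), applied to $A$ and $A^2$, bound it by $O(d^{1-p}\|A\|_F^p)$. ∎

**Lemma 6.2.** *Let $T$ be a self-adjoint operator on $\mathbb S_d$ with $0\preceq T\preceq\mathrm{Id}$ and $TI=0$. Put $\ell=\langle\phi,T\phi\rangle$ and $\bar\ell=2\operatorname{Tr}T/d^2$.*

*(a) Under $(\mathrm H_6)$, $\mathbb E(\ell-\bar\ell)^2\lesssim d^{-1}$.*

*(b) Under $(\mathrm H_8)$, $\mathbb P\{|\ell-\bar\ell|>\varepsilon\}\lesssim\varepsilon^{-4}d^{-2}$ for $0<\varepsilon\le1$.*

*Proof.* Extend $T$ by zero on antisymmetric matrices. Let $\tau_{abce}$ be the full symmetrization of its entries $\langle e_ae_b^{\mathsf T},T(e_ce_e^{\mathsf T})\rangle$. Then
$$f(x):=\langle xx^{\mathsf T},T(xx^{\mathsf T})\rangle=\sum\tau_{abce}x_ax_bx_cx_e,$$
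and $\ell=f(x)/d^2$ when $\|x\|^2\le2d$. Put $\Theta_{ab}=\sum_c\tau_{abcc}$. We have
$$\sum\tau_{abce}^2\le d^2,\qquad\sum_{a,b}\tau_{abbb}^2\le d,\qquad\|\Theta\|_F^2\le d^3,\qquad 3\operatorname{tr}\Theta=2\operatorname{Tr}T.\tag{5}$$
The first bound holds because symmetrization does not increase the Hilbert–Schmidt norm. The second holds because $\tau_{abbb}$ is the $(a,b)$ entry of $T(e_be_b^{\mathsf T})$. The third is Cauchy–Schwarz, and the identity uses $TI=0$.

Let $:x_ax_b\cdots:$ denote the Wick monomial, in which each power $x_j^m$ is replaced by the Hermite polynomial $\mathrm{He}_m(x_j)$. Define
$$v_a(x)=\sum_{b,c,e}\tau_{abce}:x_bx_cx_e:,\qquad f_4(x)=\sum_{a,b,c,e}\tau_{abce}:x_ax_bx_cx_e:.$$
Expanding the Wick monomials gives two identities:
$$f-2\operatorname{Tr}T=\langle x,v(x)\rangle+3(x^{\mathsf T}\Theta x-\operatorname{tr}\Theta)=f_4+6(x^{\mathsf T}\Theta x-\operatorname{tr}\Theta).\tag{6}$$

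We claim that
$$\mathbb E_{Q_d}\|v\|^2\lesssim d^2,\qquad\mathbb E_{Q_d}f_4^2\lesssim d^2.\tag{7}$$
Fix a product component, and first replace every Hermite factor of positive degree by its centered version. Centered products with different coordinate supports are orthogonal. They have bounded second moments, and a bounded number of index tuples share each support. Their total contribution is therefore $O(\sum\tau_{abce}^2)=O(d^2)$.

Only $\mathrm{He}_3$ and $\mathrm{He}_4$ need centering. Write $m_b=\mathbb Ex_b^3$ and $m_b'=\mathbb Ex_b^4-3$, both bounded. The remainder in $v_a$ is $y_a=\sum_b\tau_{abbb}m_b$, and $\|y\|^2\lesssim d^2$ by (5). The remainder in $f_4$ is
$$4\sum_{a\ne b}\tau_{abbb}m_bx_a+\sum_a\tau_{aaaa}m_a',$$
whose second moment is also $O(d^2)$ by (5). This proves (7).

For (a), use the first identity in (6). On $\|x\|^2\le2d$ we have $\langle x,v\rangle^2\le2d\|v\|^2$, and $\|v\|^2$ has degree six. By (1), (5) and (7), both terms have truncated second moment $O(d^3)$. Divide by $d^4$. The truncation event contributes $O(d^{-3})$.

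For (b), use the second identity. The polynomials $f_4^2$ and $(x^{\mathsf T}\Theta x-\operatorname{tr}\Theta)^4$ have degree eight and expectations $O(d^2)$ and $O(d^6)$. Apply Markov's inequality to each. ∎

## 7 The Gaussian comparison

### 7.1 Gaussian inputs and barriers

Let $\zeta_1,\dots,\zeta_n$ be independent centered Gaussian elements of $\mathbb S_d$ with $\mathbb E\langle\zeta_i,A\rangle^2=d^{-2}\Sigma(A)$. Let $\mathcal S_C$ be the set of positive definite matrices of trace $d$ and condition number at most $C$. Put $\mathcal S_\infty=\{S\succeq0:\operatorname{tr}S=d\}$ and $\alpha(\infty,\kappa)=\alpha_\star(\kappa)$. We cite two results, rescaled to this normalization.

**(G1)** [1, Proposition 11.3] Let $1<C<\infty$ and $\alpha<\alpha(C,\kappa)$. For large $d$, with probability at least $3/4$, some $S\in\mathcal S_C$ has $\sum_i\langle\zeta_i,S\rangle^2=O(1/d)$.

**(G2)** [1, Proposition 11.4; 8, Proposition 1.4(ii)] Let $1<C\le\infty$ and $\alpha>\alpha(C,\kappa)$. There is $\gamma>0$ such that, with high probability, $\sum_i(\langle\zeta_i,S\rangle-y)^2\ge\gamma d$ for all $S\in\mathcal S_C$ and $y\in\mathbb R$.

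We use two barriers on the hyperplane $\operatorname{tr}S=d$. For $0<t_-<1<t_+$, the *box barrier* is
$$B(S)=-\log\det\frac{S-t_-I}{1-t_-}-\log\det\frac{t_+I-S}{t_+-1}\qquad(t_-I\prec S\prec t_+I).$$
For $\Lambda>2$, the *ball barrier* is
$$B(S)=-\log\det S-d\log\Big(1-\frac{\|S\|_F^2}{\Lambda d}\Big)\qquad(S\succ0,\ \|S\|_F^2<\Lambda d).$$
Call the domain $\mathcal D$. Both barriers are nonnegative and invariant under orthogonal conjugation, and both diverge at the boundary. They are strongly convex with a constant independent of $d$. They are self-concordant, meaning that $|B'''|\le2(B'')^{3/2}$ along every line [13, Section 4.1]. Finally, $B(I)\lesssim d$, and $\|S\|_F^2\lesssim d$ on $\mathcal D$.

We also use the finite cover of [1, Lemma 12.2]. For $1<C_0<C_1$, there are finitely many boxes with $t_+<C_1t_-$, and a constant $B_0$, such that each $S\in\mathcal S_{C_0}$ has $B(S)\le B_0d$ for one of the boxes. The boxes and $B_0$ do not depend on $d$.

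### 7.2 Comparison at order six

Fix a barrier, $\eta>0$, and $\beta\in\mathbb R$. For rows $Z_1,\dots,Z_n\in\mathbb S_d$, put
$$r_i(S)=\langle Z_i,S\rangle-\beta/\sqrt d,\qquad F(S)=B(S)+\frac1{2\eta}\sum_ir_i(S)^2.\tag{8}$$
Write $\Phi_X,S_X$ for the minimum and minimizer when $Z_i=\phi_i$, and $\Phi_G,S_G$ when $Z_i=\zeta_i$. Define the deterministic convex polynomials
$$\Psi_p(S)=d^{p/2}\,\mathbb E\langle\phi,S\rangle^p=d^{1-p/2}N_p(S)^p.$$
Set $\Psi=\Psi_4+\Psi_6$ under $(\mathrm H_{10})$, and $\Psi=\Psi_4$ otherwise.

**Proposition 7.1.** *Under $(\mathrm H_6)$, both $\Phi_X$ and $\Phi_G$ equal $\mathbb E\Phi_G+o_{\mathbb P}(d)$. Moreover, for the data rows,*
$$\mathbb E\Psi(S_X)=o(d),\qquad \mathbb E\sum_ir_i(S_X)^4=o(d).$$

*Proof.* Lemma 6.1 and Hölder's inequality give, whenever $\|S\|_F^2\lesssim d$,
$$\Psi(S)\lesssim\|S\|_F^2,\qquad|\Psi'''(S)[\Delta,\Delta,\Delta]|\lesssim d^{-1/2}\|\Delta\|_F^3.\tag{9}$$
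Also $\Psi(A+A')\le32(\Psi(A)+\Psi(A'))$. For fixed $\vartheta\ge0$, let $\Phi_X^\vartheta,S_X^\vartheta$ and $\Phi_G^\vartheta$ refer to the objective $F+\vartheta\Psi$. The constants below do not depend on $\vartheta$, provided $d$ is large in terms of $\vartheta$.

*Step 1: the cost of one row.* Let $\vartheta\ge1$. Take $n-1$ independent rows, each of data or Gaussian type. Let $F^\circ$ be their objective, including $\vartheta\Psi$, and let $S^\circ$ be its minimizer. Write $\|\cdot\|_\circ$ for the Hessian norm at $S^\circ$ on trace-zero matrices. Let $T$ be the inverse Hessian, extended by $TI=0$. Strong convexity of $B$ gives $\|T\|_{\rm op}\lesssim1$.

By (9), $|(F^\circ)'''|\le3((F^\circ)'')^{3/2}$ along lines once $d$ is large. The standard self-concordance estimates [13, Section 4.1.4] then show that, for $\|\Delta\|_\circ$ below an absolute constant, $S^\circ+\Delta\in\mathcal D$ and
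$$F^\circ(S^\circ+\Delta)-F^\circ(S^\circ)=\tfrac12\|\Delta\|_\circ^2+O(\|\Delta\|_\circ^3).\tag{10}$$

Add a row $Z$, and put $r=\langle Z,S^\circ\rangle-\beta/\sqrt d$ and $\ell=\langle Z,TZ\rangle$. The minimum increases by some $J\in[0,r^2/(2\eta)]$. For the quadratic model in (10), the increase is exactly $r^2/(2(\eta+\ell))$.

If $|r|/\sqrt\eta$ is below a small absolute constant, then (10) and convexity place both new minimizers in $\|\Delta\|_\circ\le2|r|/\sqrt\eta$. The two increases then differ by $O(|r|^3)$. Otherwise both are at most $r^2/(2\eta)\lesssim|r|^3$. In all cases, with $\bar\ell=2\operatorname{Tr}T/d^2$,
$$J=\frac{r^2}{2(\eta+\bar\ell)}+O\big(|r|^3+r^2|\ell-\bar\ell|\big).\tag{11}$$

*Step 2: replacing the rows.* Condition on the $n-1$ rows, and let $Z$ be an independent copy of $\phi$ or of $\zeta$. By (4), the two values of $\mathbb Er^2$ are $O(1/d)$ and differ by $O(d^{-2})$. In both cases $\|\ell-\bar\ell\|_{L^2}\lesssim d^{-1/2}$. For $\phi$ this is Lemma 6.2(a). For $\zeta$, the mean of $\ell$ is $\bar\ell+O(1/d)$ and its variance is $O(d^{-2})$.

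By Cauchy–Schwarz, the error in (11) has conditional expectation
$$O\big(d^{-1/2}\|r\|_{L^4}^2\big)=O\big(d^{-3/2}(1+\Psi(S^\circ)^{1/2})\big).$$
Since $\Psi(I)=O(1)$ by (2), we have $\vartheta\,\mathbb E\Psi(S^\circ)\le\mathbb EF^\circ(I)\lesssim d$. Replacing the $n$ rows one at a time gives
$$|\mathbb E\Phi_X^\vartheta-\mathbb E\Phi_G^\vartheta|\lesssim\sqrt d+d\vartheta^{-1/2}.$$

Conjugation by any value of $U$ preserves $B$ and the law of the $\zeta_i$. Hence $S_G$ has the law of $U^{\mathsf T}S_GU$ for an independent $U$, and (2) gives $\mathbb E\Psi(S_G)=O(1)$. It follows that $0\le\mathbb E\Phi_G^\vartheta-\mathbb E\Phi_G\lesssim\vartheta$. With $e_d(\vartheta)=(\mathbb E\Phi_X^\vartheta-\mathbb E\Phi_G)/d$, we obtain
$$\limsup_{d\to\infty}|e_d(\vartheta)|\lesssim\vartheta^{-1/2}\qquad(\vartheta\ge1).\tag{12}$$

*Step 3: removing the penalty.* Since $e_d$ is nondecreasing, (12) gives $\limsup_d e_d(1)\le0$. For the reverse bound, let $0<t\le1/2$ and $S=(1-t)S_X^\vartheta+tS_X$. Then $\Psi(S)\le32\Psi(S_X^\vartheta)+O(t^4d)$. Testing $F+(\vartheta/64)\Psi$ at $S$ and using convexity of $F$ gives
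$$e_d(\vartheta/64)\le(1-t)e_d(\vartheta)+te_d(0)+O(\vartheta t^4).$$
With $t=\vartheta^{-3/8}$ and $\vartheta$ large, (12) yields $\liminf_d e_d(0)\ge-O(\vartheta^{-1/8})$. Letting $\vartheta\to\infty$ shows that $e_d(0)$ and $e_d(1)$ both tend to zero.

By strong convexity, for some $c>0$,
$$\Phi_X^1-\Phi_X\ge\Psi(S_X^1)+c\|S_X^1-S_X\|_F^2.$$
The left side has expectation $o(d)$. Together with (9), this gives $\mathbb E\Psi(S_X)=o(d)$.

*Step 4: concentration and residuals.* Take $\vartheta=0$, and let $r_i^\circ$ be the residual of row $i$ at the minimizer computed without that row. Adding the row raises the minimum by at most $(r_i^\circ)^2/(2\eta)$. Since $\mathbb E(r_i^\circ)^4\lesssim1/d$ for both row laws, the Efron–Stein inequality bounds both variances by $O(d)$. This proves the first assertion.

Adding a row cannot increase the absolute value of its own residual, so $|r_i(S_X)|\le|r_i^\circ|$. Step 3, applied with $n-1$ rows, gives $\mathbb E(r_i^\circ)^4=o(1/d)$. Summing over $i$ finishes the proof. ∎

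## 8 From the comparison to exact fits

In passing between fits and the features $\phi_i$, we work on the event that no point is truncated.

### 8.1 Above the curve

We prove Theorem 2.2(ii). Choose $C'>C$ with $\alpha>\alpha(C',\kappa)$. Take the cover for $(C,C')$, and take $\gamma$ from (G2) at $C'$. Every box of the cover lies in $\mathcal S_{C'}$. By Proposition 7.1, for each box and each fixed $\eta,\beta$,
$$\Phi_X\ge\frac{\gamma d}{3\eta}\quad\text{with high probability}.\tag{13}$$

Fix $b,\varepsilon>0$, and suppose $D_C(X)\le bd$. Then there are $S\in\mathcal S_C$, $\beta'\in\mathbb R$, and a set $\mathcal I$ of at most $bd$ indices, such that $\langle\phi_i,S\rangle=\beta'/\sqrt d$ for $i\notin\mathcal I$. Summing these equations gives
$$|\beta'|\lesssim d^{-1}\Big\|\sum_i\phi_i\Big\|_F+d^{-1/2}.\tag{14}$$
The right side has bounded second moment by (4). Outside an event of probability $\varepsilon$, therefore, $|\beta'|\le\beta_0$ for a constant $\beta_0$. Choose $\beta$ within $\delta$ of $\beta'$ in a fixed finite net of $[-\beta_0,\beta_0]$, and choose a box with $B(S)\le B_0d$.

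In (8), replace the losses indexed by $\mathcal I$ by their tangents at $S_X$. The new function is convex, and has the same value and gradient at $S_X$. Evaluating it at $S$ gives
$$\Phi_X\le B_0d+\frac{n\delta^2}{2\eta d}+\frac1\eta\sum_{i\in\mathcal I}r_i(S_X)r_i(S).$$
Since $|r_i(S)|\lesssim1$, the last sum is $O\big(d^{3/4}(\sum_ir_i(S_X)^4)^{1/4}\big)=o_{\mathbb P}(d)$, uniformly in $S$ and $\mathcal I$.

If $\delta$ and $\eta$ are fixed with $\alpha\delta^2<\gamma/4$ and $B_0\eta<\gamma/8$, this contradicts (13). Only finitely many boxes and values of $\beta$ occur, so $\limsup_d\mathbb P\{D_C\le bd\}\le\varepsilon$. ∎

### 8.2 Above the unrestricted threshold

We prove Theorem 2.2(iii) under $(\mathrm H_8)$. Normalize a fit $S$ to have trace $d$. We first show that the probability of any fit with $\|S\|_F^2>\Lambda d/2$ is $O(\Lambda^{-1/4})$.

Put $Y_i=x_{2i}x_{2i}^{\mathsf T}-x_{2i-1}x_{2i-1}^{\mathsf T}$ for $i\le m=\lfloor n/2\rfloor$. For such a fit, $S/\|S\|_F$ is orthogonal to every $Y_i$ and belongs to
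$$\mathcal R=\{R\succeq0:\ \|R\|_F=1,\ \operatorname{tr}R\le\sqrt{2d/\Lambda}\}.$$
The second- and fourth-moment bounds in (1) give $\mathbb E|\langle Y_i,R\rangle|\gtrsim1$ on $\mathcal R$.

The Schatten $4/3$-norm is at most $(2d/\Lambda)^{1/4}$ on $\mathcal R$. Also $\mathbb EY_1^2=2(d+\kappa-2)I$. For independent signs $\epsilon_i$, it follows that
$$\mathbb E\operatorname{tr}\Big(\sum_i\epsilon_iY_i\Big)^4\le m\,\mathbb E\operatorname{tr}Y_1^4+3m^2\operatorname{tr}(\mathbb EY_1^2)^2\lesssim d^7.$$
Symmetrization, contraction, and Hölder's inequality now give
$$\mathbb E\sup_{R\in\mathcal R}\Big|\sum_{i\le m}\big(|\langle Y_i,R\rangle|-\mathbb E|\langle Y_i,R\rangle|\big)\Big|\lesssim\Lambda^{-1/4}d^2.$$
A fit of the stated kind forces this supremum to be at least of order $d^2$. Markov's inequality proves the claim.

Now fix $\Lambda$, and suppose there is a fit with $\|S\|_F^2\le\Lambda d/2$. Write $\langle\phi_i,S\rangle=\beta'/\sqrt d$. Outside an event of probability $\varepsilon$, both $|\beta'|$ and $d^{-1}\sum_i\langle\phi_i,I\rangle^2$ are bounded by a constant, by (14) and (4).

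Test (8), with the ball barrier, at $(1-\delta)S+\delta I$. Choose $\beta$ from a finite net, within $\delta$ of $(1-\delta)\beta'$. This gives
$$\Phi_X\le d\log(2/\delta)+O(\delta^2d/\eta),$$
with a constant independent of $\delta$ and $\eta$. But (13) holds for this barrier, by (G2) with $C=\infty$. Taking first $\delta$ and then $\eta$ small gives a contradiction. Finally let $\varepsilon\to0$ and $\Lambda\to\infty$. ∎

### 8.3 Moving one residual

**Lemma 8.1.** *Fix a box barrier and $K_0,\sigma>0$. There are $M,s_0>0$, independent of $d$, with the following property. Let $V$ be a space of trace-zero symmetric matrices with $\dim V\ge2\sigma d^2$. Suppose that $S^\circ$ minimizes $B$ on $(S^\circ+V)\cap\mathcal D$ and that $B(S^\circ)\le K_0d$.*

*Then there is an orthogonal projection $T$, determined by $(V,S^\circ)$, onto a subspace of $V$ of dimension at least $\sigma d^2$, for which the following holds. If $\langle Z,TZ\rangle\ge\sigma$ and $|s|\le s_0$, then some $\Delta\in V$ satisfies*
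$$\langle Z,\Delta\rangle=s,\qquad B(S^\circ+\Delta)\le B(S^\circ)+Ms^2.$$

*Proof.* The barrier is a sum over eigenvalues of a function that is bounded below and diverges at $t_\pm$. Hence there is $h>0$, depending only on the fixed parameters, such that at most $\sigma d$ eigenvalues of $S^\circ$ lie within $h$ of $\{t_-,t_+\}$. Let $T$ project onto the matrices in $V$ that annihilate the corresponding eigenvectors. This imposes at most $\sigma d^2$ linear conditions.

Take $s_0=h\sqrt\sigma/2$ and $\Delta=s\,TZ/\langle Z,TZ\rangle$. Then $\|\Delta\|_F\le|s|/\sqrt\sigma\le h/2$. On the segment from $S^\circ$ to $S^\circ+\Delta$, only the block of the remaining eigenvectors changes, and its spectrum stays at distance at least $h/2$ from $t_\pm$. The second derivative of $B$ along the segment is at most $8h^{-2}\|\Delta\|_F^2$. The first derivative vanishes at $S^\circ$, and the bound follows. ∎

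### 8.4 Fitting all but a few points

Assume $\alpha<\alpha(C,\kappa)$. Choose $1<C'<C$ with $\alpha<\alpha(C',\kappa)$, and take the cover for $(C',C)$. For each large $d$, one box contains, with probability bounded below, a matrix as in (G1) with $B(S)\le B_0d$. Splitting the dimensions into finitely many classes, we may suppose this box is fixed. Take $\beta=0$. For every fixed $\eta>0$, Proposition 7.1 gives
$$\Phi_X\le(B_0+1)d\quad\text{with high probability}.\tag{15}$$

For $\eta\ge0$, define the Huber loss and its optimal value:
$$\rho_\eta(r)=\max_{|\lambda|\le1}\big(\lambda r-\eta\lambda^2/2\big),\qquad\Gamma(\eta)=\min_{S\in\mathcal D}\Big\{B(S)+\sum_i\rho_\eta(\langle\phi_i,S\rangle)\Big\}.$$
Thus $\rho_0(r)=|r|$. Since $\rho_\eta(r)\le r^2/(2\eta)$, we have $\Gamma(\eta)\le\Phi_X$ for $\eta>0$. Put $K_0=B_0+2$ and $\sigma=(1/2-\alpha)/3>0$. Constants in the rest of this subsection do not depend on $\eta$.

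Let $r_i$ be the $i$th residual at the minimizer for $\Gamma(\eta)$. Let $F_i$ be the objective without its $i$th loss, let $S^{(i)}$ minimize $F_i$, and put $r_i^\circ=\langle\phi_i,S^{(i)}\rangle$. Comparing the two minimizers gives $|r_i|\le|r_i^\circ|$ and $B(S^{(i)})\le\Gamma(\eta)$.

When $B(S^{(i)})\le K_0d$, apply Lemma 8.1 at $S^{(i)}$ with
$$V=\{\Delta:\operatorname{tr}\Delta=0,\ \langle\phi_j,\Delta\rangle=0\text{ for all }j\ne i\}.$$
This space has dimension at least $2\sigma d^2$ for large $d$, and the losses in $F_i$ are constant along it. The resulting projection $T_i$ is a Borel function of the other points, and $2\operatorname{Tr}T_i/d^2\ge2\sigma$.

Call $i$ *bad* if $B(S^{(i)})\le K_0d$ and
$$\langle\phi_i,T_i\phi_i\rangle<\sigma\quad\text{or}\quad|r_i^\circ|\ge\min\{s_0/3,\ 1/(9M)\}.$$
By (1), $\mathbb E(r_i^\circ)^2\lesssim d^{-1}$, and under $(\mathrm H_8)$ also $\mathbb E(r_i^\circ)^4\lesssim d^{-2}$. With Lemma 6.2, this gives
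$$\mathbb P\{i\text{ is bad}\}\lesssim\begin{cases}d^{-1}&\text{under }(\mathrm H_6),\\ d^{-2}&\text{under }(\mathrm H_8).\end{cases}\tag{16}$$

Suppose that $\Gamma(\eta)\le K_0d$, that $i$ is not bad, and that $r_i\ne0$. The function
$$\varphi(s)=\inf\{F_i(S)-F_i(S^{(i)}):\langle\phi_i,S\rangle=r_i^\circ+s\}$$
is convex and nonnegative. By Lemma 8.1, $\varphi(s)\le Ms^2$ for $|s|\le s_0$. The number $s=r_i-r_i^\circ$ minimizes $\varphi(s)+\rho_\eta(r_i^\circ+s)$, so $-\rho_\eta'(r_i)$ is a subgradient of $\varphi$ there. Since $|s|\le2|r_i^\circ|$, the subgradient inequality at $s\pm|r_i^\circ|$ gives
$$|\rho_\eta'(r_i)|\le9M|r_i^\circ|<1.\tag{17}$$

The function $\Gamma$ is nonincreasing and Lipschitz on $[0,\infty)$. By the envelope theorem, $\Gamma'(\eta)=-\frac12\sum_i\rho_\eta'(r_i)^2$ for almost every $\eta>0$. Use $|\rho_\eta'|\le1$ for the bad indices and (17) for the others, noting that $\rho_\eta'(0)=0$. By (16),
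$$\mathbb E\big[|\Gamma'(\eta)|;\ \Gamma(\eta)\le K_0d\big]\lesssim d.$$
Integration yields
$$\mathbb E\big[\min\{\Gamma(0),K_0d\}-\min\{\Gamma(\eta),K_0d\}\big]\lesssim\eta d.\tag{18}$$
By (15), (18), and Markov's inequality, $\limsup_d\mathbb P\{\Gamma(0)\ge K_0d\}\lesssim\eta$. As $\eta$ is arbitrary, $\Gamma(0)<K_0d$ with high probability.

Now take $\eta=0$, and let $S_*$ be the minimizer. Put $\mathcal I=\{i:\langle\phi_i,S_*\rangle\ne0\}$. For $i\in\mathcal I$ we have $|\rho_0'(r_i)|=1$, so (17) shows that $i$ is bad whenever $\Gamma(0)\le K_0d$. By (16), $|\mathcal I|=O_{\mathbb P}(d)$ under $(\mathrm H_6)$, and $|\mathcal I|=O_{\mathbb P}(1)$ under $(\mathrm H_8)$.

The matrix $S_*/d$ is a $C$-fit of the points outside $\mathcal I$. This proves the first two assertions of Theorem 2.2(i).

### 8.5 Fitting the last points

Assume $(\mathrm H_{10})$, and keep the notation of Section 8.4.

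**Lemma 8.2.** *We have $\max_i|\langle\phi_i,S_*\rangle|\to0$ in probability.*

*Proof.* Fix $\eta>0$. By (18), $\Gamma(0)\le\Phi_X+\sqrt\eta\,d$ with probability at least $1-O(\sqrt\eta)-o(1)$. The residuals of $S_*$ are bounded, and only $O_{\mathbb P}(1)$ of them are nonzero. Hence $F(S_*)\le\Gamma(0)+O_{\mathbb P}(1)$.

Strong convexity gives $\|S_*-S_X\|_F^2\lesssim\sqrt\eta\,d$ with probability at least $1-O(\sqrt\eta)-o(1)$, with constants independent of $\eta$. Proposition 7.1 gives $N_6(S_X)=o_{\mathbb P}(\sqrt d)$. Applying Lemma 6.1 and letting $\eta\to0$, we obtain $N_6(S_*)=o_{\mathbb P}(\sqrt d)$.

Now use the minimizers $S^{(i)}$ at $\eta=0$. Strong convexity gives
$$\|S_*-S^{(i)}\|_F^2\lesssim F_i(S_*)-F_i(S^{(i)})\le|r_i^\circ|\lesssim1,$$
so $\max_iN_6(S^{(i)})=o_{\mathbb P}(\sqrt d)$. Since $S^{(i)}$ is independent of $\phi_i$, Markov's inequality gives
$$\mathbb P\big\{|r_i^\circ|>\varepsilon,\ N_6(S^{(i)})\le\delta\sqrt d\big\}\le(\delta/\varepsilon)^6d^{-2}.$$
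Sum over $i$, let $d\to\infty$ and then $\delta\to0$, and use $|r_i|\le|r_i^\circ|$. ∎

Let $\psi_i$ be the off-diagonal part of $\phi_i$.

**Lemma 8.3.** *If $\alpha<1/2$, there is $c>0$ such that, with high probability, every $\psi_i$ is at distance at least $c$ from the span of the other $\psi_j$.*

*Proof.* The tenth moments give $\max_{i,j}|u_{ij}|\to0$ in probability. For an untruncated point, $\|\psi_i\|_F^2=\|u_i\|^4-\sum_ju_{ij}^4$. Thus (3) shows that $\min_i\|\psi_i\|_F^2\to1$ in probability. For an off-diagonal matrix $A$ of unit norm, (4) and Lemma 6.1 give
$$\mathbb E\langle\psi_j,A\rangle^2\le2d^{-2},\qquad\mathbb E\langle\psi_j,A\rangle^6\lesssim d^{-5}.\tag{19}$$

Put $c_j=\frac12+\alpha-2j/d^2$. Then $c_0<1$ and $c_n\to\frac12-\alpha>0$. Fix $i$, and scan the indices $j\ne i$ in increasing order. Accept $j$ if the squared distance from $\psi_j$ to the span of the previously accepted vectors is at least $c_j$.

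Let $z_j$ be the component of $\psi_i$ orthogonal to the vectors accepted through step $j$. One step of Gram–Schmidt gives
$$\|z_j\|_F^2\ge(1-\xi_j)\|z_{j-1}\|_F^2,\qquad\xi_j=\frac{\langle z_{j-1},\psi_j\rangle^2}{c_j\|z_{j-1}\|_F^2}.$$
Set $\xi_j=0$ if $j=i$ or $z_{j-1}=0$. Conditionally on $\psi_i$ and the earlier vectors, (19) bounds the mean of $\xi_j$ by $2/(d^2c_j)$ and its third moment by $O(d^{-5})$. In particular,
$$\mathbb P\{\max_j\xi_j>d^{-1/4}\}\lesssim d^{-9/4}.$$

Since $e^y\le1+y+y^2$ on $[0,1]$, the process
$$\exp\Big(d^{1/8}\sum_{j\le m}\Big[\min\{\xi_j,d^{-1/4}\}-(1+d^{-1/8})\frac2{d^2c_j}\Big]\Big)$$
is a supermartingale in $m$. The probability that it ever exceeds $\exp(d^{1/16})$ is at most $\exp(-d^{1/16})$. Moreover, $\sum_{j\le m}2/(d^2c_j)=\log(c_0/c_m)+o(1)$ uniformly in $m\le n$. Outside an event of probability $O(d^{-9/4})$, it follows that
$$\|z_m\|_F^2\ge(1-o(1))\,\|\psi_i\|_F^2\,\frac{c_m}{c_0}\qquad(0\le m\le n).$$

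Take a union bound over $i$. Since $c_0<1$, with high probability $\|z_m\|_F^2\ge c_m$ for every $i$ and $m$.

On this event, we show by induction that each $\psi_i$ has squared distance at least $c_i$ from the span of its predecessors. If this holds for all $j<i$, the scan for $i$ accepts all those indices. Then $\|z_{i-1}\|_F^2\ge c_{i-1}>c_i$ proves it for $i$.

Consequently every scan accepts every index it visits. The inequality $\|z_n\|_F^2\ge c_n$ is then the assertion. ∎

By Lemma 8.3, there are off-diagonal matrices $\psi_i^*$ with $\langle\psi_i^*,\phi_j\rangle=\delta_{ij}$ and $\|\psi_i^*\|_F\le1/c$. Put
$$S=S_*-\sum_{i\in\mathcal I}\langle\phi_i,S_*\rangle\,\psi_i^*.$$
Then $\operatorname{tr}S=d$ and $\langle\phi_j,S\rangle=0$ for every $j$. Since $|\mathcal I|=O_{\mathbb P}(1)$, Lemma 8.2 gives $\|S-S_*\|_F\to0$ in probability. The spectrum of $S_*$ lies in $(t_-,t_+)$ with $t_+<Ct_-$, so $S/d$ is a $C$-fit with high probability. This completes the proofs of Theorems 2.2 and 2.4. ∎

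## 9 Proofs for the examples

### 9.1 Mixtures built from BCH codes

We prove Theorem 3.1. Write $k=2m+1$, with $m\in\{2,3,4\}$. Dual BCH codes provide a subgroup $\mathcal E\subset\{\pm1\}^d$, containing $-\mathbf 1$ and of size $O(d^m)$, whose uniform law has $k$-wise independent unbiased coordinates [3].

Put $\kappa_d=3\kappa-1-d/(d-1)$, which exceeds one for large $d$. Draw $q$ uniformly from the three values
$$1,\qquad 1-1/d,\qquad 1/\kappa_d.$$
Given $q$, draw $\epsilon$ uniformly from $\mathcal E$ and, independently, draw independent Bernoulli$(q)$ variables $\delta_1,\dots,\delta_d$. Set
$$x_j=\epsilon_j\delta_j/\sqrt q.$$
Given $q$, the coordinates are $k$-wise independent, centered, of variance one, and bounded by $\sqrt{3\kappa}$. Their fourth moment is $1/q$, whose average is $\kappa$. The family is therefore $k$-admissible.

Let $N=|\mathcal E|/2$ be the number of antipodal pairs. The functions $\epsilon_a\epsilon_b$ with $a<b$ are orthonormal on these pairs, so $\binom d2\le N\lesssim d^m$.

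Call a pair *conflicting* if the sample contains a point of $\{\pm\epsilon\}$ and a point of $\{\pm(1-1/d)^{-1/2}\epsilon\}$. No quadratic form equals one at both points. Hence $D_\infty(X)\ge Y$, where $Y$ counts the conflicting pairs.

Each of the two sets has probability at least $1/(12N)$. Look for the first in one half of the sample and for the second in the other half. Since $n/N=O(1)$, this gives
$$\mathbb EY\gtrsim N(n/N)^2\gtrsim d^{4-m}.$$
Multinomial counts are negatively associated [6], and the conflict indicators are increasing functions of disjoint sets of counts. Thus $\operatorname{Var}Y\le\mathbb EY$.

For $m=2,3$, Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with high probability. For $m=4$, the second-moment bound gives $\mathbb P\{Y\ge1\}\ge\mathbb EY/(1+\mathbb EY)\gtrsim1$. ∎

For Remark 3.4, take $m=2$ and independent uniform signs $\epsilon_j'$, and put $x_j=\epsilon_j'(1-\epsilon_j)/\sqrt2$. These coordinates are five-wise independent and standardized, with fourth moment two. The point is zero with probability at least of order $d^{-2}$. Fitting therefore fails with probability bounded away from zero.

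### 9.2 Mixtures built from Kerdock codes

We prove Theorem 3.2. For $d=4^s\ge16$, the Kerdock code consists of $d^2/2$ antipodal pairs in $\{\pm1\}^d$. Its dual distance is six, so its uniform law is five-wise independent [10, Chapters 5 and 15].

Let $P_d$ give weight $1-w$ to this law and weight $w$ to $N(0,I_d)$. It is $5$-admissible with $\kappa=1+2w$. Fix a box with $t_+<Ct_-$, and put $\sigma=e^{-2\alpha}/9$. Take $M,s_0$ from Lemma 8.1 with $K_0=1$. Choose $w\in(0,1)$ with
$$2w\alpha\le\sigma,\qquad 8Mt_+^2w\alpha\le1.$$

The sample misses each antipodal pair with probability at least $e^{-2\alpha}-o(1)$. By negative association and Chebyshev's inequality, it misses at least $3\sigma d^2$ pairs with high probability. Let $V_0$ be the space of trace-zero $\Delta$ with $\epsilon^{\mathsf T}\Delta\epsilon=0$ for every sampled codeword. Then $\dim V_0\ge3\sigma d^2$, and every matrix in $I+V_0$ takes the value $d$ on those codewords. With high probability there are at most $2w\alpha d^2$ Gaussian points. Condition on labels and codewords with these properties.

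Let $S_j$ minimize $B$ on $I+V_0$ subject to $\langle\phi,S\rangle=0$ for the features of the first $j$ Gaussian points. Thus $S_0=I$ and $B(S_0)=0$. While $B(S_{j-1})\le d$, apply Lemma 8.1 to the remaining feasible directions, which have dimension at least $2\sigma d^2$. With $r_j=\langle\phi_j,S_{j-1}\rangle$, the matrix $S_j$ exists and
$$B(S_j)\le B(S_{j-1})+Mr_j^2,$$
unless $\langle\phi_j,T\phi_j\rangle<\sigma$ or $|r_j|>s_0$.

For a Gaussian point, (5)–(7) give $\mathbb E(f-2\operatorname{Tr}T)^2\lesssim d^3$, and hypercontractivity bounds the sixth moment by $O(d^9)$. Together with (1), this shows that both exceptions have conditional probability $O(d^{-3})$.

Stop at the first exception, or when $B(S_j)>d$. Before stopping, the variables $Mr_j^2$ have conditional means at most $2Mt_+^2/d$ and conditional variances $O(d^{-2})$. Their sum is therefore at most $d/2+O_{\mathbb P}(1)$. With high probability the process never stops and no point is truncated. Its last matrix, divided by $d$, is a $C$-fit. ∎

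### 9.3 Eleven Gaussian moments

We prove Proposition 3.3. Let $\mu_d$ be the law of $(\chi_d^2-d)/\sqrt{2d}$. For large $d$, its density on $[-1,1]$ is bounded below by a positive absolute constant. The measure
$$\pi_d=cd^{-2}\big(\delta_{-\sqrt{d/2}}+\delta_{\sqrt{d/2}}\big)$$
has moments of orders $0,\dots,5$ bounded by $2c$, since its odd moments vanish.

Let $p$ be the polynomial of degree at most five for which $p(y)\mathbf 1_{[-1,1]}(y)\,dy$ has these six moments. Then $\sup_{[-1,1]}|p|=O(c)$. For a small absolute $c>0$,
$$\mu_d'=\mu_d+\pi_d-p(y)\mathbf 1_{[-1,1]}(y)\,dy$$
is a probability law with the first five moments of $\mu_d$.

Draw $y\sim\mu_d'$ and an independent uniform unit vector $\theta$, and put $x=(d+\sqrt{2d}\,y)^{1/2}\theta$. Moments of odd degree vanish. Moments of even degree at most ten are Gaussian, because $\|x\|^2$ has the first five moments of $\chi_d^2$.

Finally, $\mathbb P\{x=0\}=cd^{-2}$. The sample contains the origin with probability tending to $1-e^{-c\alpha}$, and it then has no fit. ∎

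## A Provenance and scope

**Inherited results and methods.** The curve, the finite cover, and the Gaussian inputs come from [1] and [8]. Row replacement with a self-concordant barrier, and the use of leave-one-out minimizers, follow [8]. The bound on the free level in Section 8.1 follows [1, Section 12.4]. The Frobenius bound in Section 8.2 is a variant of Mendelson's small-ball method [11]. Lemma 8.3 is in the spirit of the one-vector-at-a-time arguments of Srivastava and Vershynin [15]. The codes, Huber's loss, and the exactness of an absolute-value penalty are classical.

**What is added.** The new conclusions are the sharp orders of independence and of moment matching, with the matching bounds on deletion numbers. They rest on the degree savings of Section 6, the removable penalty of Section 7, and the route to exact fits in Sections 8.3–8.5, which does not use the interpolation theorem of [8]. Unlike the results of [1], these proofs have not been formally verified.
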